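# THE EXACT NUMBER OF LIMITS FOR HIERARCHICAL VARIATIONAL INEQUALITIES OVER BOUNDED COMMON FIXED POINT SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider $k$ nested variational inequalities with Lipschitzian monotone operators, the last of which is strongly monotone. They are posed over the nonempty bounded set of common fixed points of countably many nonexpansive mappings on a real Hilbert space of dimension $d$, where $1\le k,d\le\infty$. We prove that the least number of successive limits needed to obtain the solutions of all such problems from point evaluations of the data is exactly $\min\{k,d\}$. For finitely many mappings and $d\ge2$, it is exactly $\min\{k,d-1\}$. As an application, we study the constrained pseudoinverse of a bounded linear operator over nonempty bounded intersections of countably many closed convex sets, given by their projections. One strongly convergent iteration computes it for all such constraints and all data if and only if the operator is zero or bounded below.

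2020 *Mathematics Subject Classification.* Primary 49J40; Secondary 47J20, 65J20, 03E15.

*Key words and phrases.* Hierarchical variational inequality, hybrid steepest descent method, nonexpansive mapping, constrained pseudoinverse, solvability complexity index.

## 1. Introduction

Let $H$ be a real Hilbert space. For a closed convex set $S\subset H$ and a mapping $A:H\to H$, write
$$VI(S,A)=\{z\in S:\langle Az,y-z\rangle\ge0\text{ for all }y\in S\}.$$
Let $F(T)$ denote the fixed point set of a mapping $T$. Yamada's hybrid steepest descent method [19] finds the point of $VI(F(T),B)$ when $T$ is nonexpansive with a fixed point and $B$ is strongly monotone and Lipschitzian. It uses only values of $T$ and $B$. Iemoto and Takahashi [9] replaced $F(T)$ by a nonempty intersection $C=\bigcap_{i=1}^\infty F(T_i)$, using the iteration
$$x_{n+1}=(I-\lambda_n\rho B)W_nx_n, \tag{1}$$
where $W_n$ is built from $T_1,\dots,T_n$. See also [2, 14].

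The application in [9] is to the convexly constrained pseudoinverse [16, 19]. One minimizes a residual $\|Mx-b\|$ over the constraint set, and then minimizes a strongly convex function over the set of minimizers. For countably many constraint sets $C_i$, it is assumed in [9] that a single point minimizes the residual over each $C_i$ separately. Without this assumption, one has to solve two nested variational inequalities over $\bigcap_iC_i$.

This leads to the following general problem. Suppose that $C$ is nonempty and bounded. Let $A_1,\dots,A_{k-1}$ be monotone and Lipschitzian, and put
$$S_0=C,\qquad S_j=VI(S_{j-1},A_j),\qquad S_\infty=\bigcap_jS_j,\qquad \{u^*\}=VI(S_\infty,B). \tag{2}$$
We call $k$ the *depth*, and we allow $k=\infty$. The iteration (1) solves every problem of depth one. Depth two is the triple-hierarchical problem of Iiduka [10]. Convergence theorems beyond depth one rely on additional hypotheses, such as an error bound, a relation between the parameters and the geometry of the data, or an assumed decay rate for a quantity formed from the iterates; see [6, 10, 18]. It is natural to ask whether a better iteration could dispense with such hypotheses.

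The negative results closest to this question concern the absence of computable or uniform rates [15, 20] and the instability of lexicographic optima [1]. They do not exclude a convergent iteration. Indeed, there is no uniform rate even at depth one, where (1) always converges.

In this paper we determine how many successive limits are needed to solve (2). Each approximant may depend in an arbitrary way on finitely many adaptively chosen values of the data. With $d=\dim H$, the answer is
$$\min\{k,d\}\ \text{ for countable families }\{T_i\},\qquad \min\{k,d-1\}\ \text{ for finite families }(d\ge2).$$
Thus each new level costs one more limit until the dimension is exhausted. After that, even infinitely many further levels cost nothing. In particular, no single iteration solves all problems of depth two over countable families in the plane. The lower bounds also hold for randomized methods. When $k$ is finite and $d\ge k+2$, they hold for two metric projections. In Section 4 we find the exact number of limits for each fixed finite sequence of least squares criteria over bounded countable intersections. Our results concern solvability, and we make no claim of efficiency for the methods that attain the upper bounds.

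The idea of counting limits comes from the solvability complexity index of Hansen [8]; see also [3]. Colbrook [7] used the Borel hierarchy to bound this index from below for spectral problems, and the connection between iterated filter limits and Baire classes goes back to Katětov [11]. The upper bound $k$ follows readily from [9] and Browder's regularization theorem [5]. The two main new steps are a construction that trades one level of the Borel hierarchy for one linear objective and one dimension (Lemma 3.5), and a cutting method that spends a limit only when $\dim S_j$ drops (Lemma 3.3). Counting drops of dimension is reminiscent of facial reduction [4].

## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$. A mapping on $H$ is *nonexpansive* if it is $1$-Lipschitzian. A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *$\alpha$-strongly monotone*, where $\alpha>0$, if $A-\alpha I$ is monotone. We write $P_S$ for the metric projection onto a nonempty closed convex set $S$, and
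$$\operatorname{ex}(K,S)=\sup_{x\in K}\operatorname{dist}(x,S).$$

We use the following standard facts [13]. Let $S$ be nonempty, closed and convex, and let $A$ be continuous and monotone. Minty's lemma states that
$$VI(S,A)=\{x\in S:\langle Ay,x-y\rangle\le0\text{ for all }y\in S\}. \tag{3}$$
Hence $VI(S,A)$ is closed and convex. It is nonempty if $S$ is bounded, and it is a singleton if $A$ is strongly monotone and Lipschitzian.

Given $T_1,T_2,\dots$, put $U_{n,n+1}=I$, $U_{n,i}=\frac12T_iU_{n,i+1}+\frac12I$ for $i=n,\dots,1$, and $W_n=U_{n,1}$. The following is a special case of [9, Theorem 3.1]. The statement there says "inverse strongly monotone", but strong monotonicity is what its proof uses.

**Theorem 2.1** ([9]). *Let $T_1,T_2,\dots$ be nonexpansive mappings on $H$ with $C=\bigcap_iF(T_i)\neq\emptyset$. Let $B$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian. For $\lambda_n=1/n$, $\rho=\alpha/\beta^2$ and any $x_1\in H$, the sequence (1) converges strongly to the point of $VI(C,B)$.*

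The next lemma is a form of Browder's theorem [5]. We include its short proof.

**Lemma 2.1.** *Let $S$ be closed and convex, let $A$ be monotone and Lipschitzian with $S'=VI(S,A)\ne\emptyset$, and let $B$ be $\alpha$-strongly monotone and Lipschitzian. As $\varepsilon\downarrow0$, the point $u_\varepsilon$ of $VI(S,A+\varepsilon B)$ converges strongly to the point $u$ of $VI(S',B)$.*

*Proof.* Since $\langle Au_\varepsilon,u_\varepsilon-u\rangle\ge\langle Au,u_\varepsilon-u\rangle\ge0$, we have $\langle Bu_\varepsilon,u_\varepsilon-u\rangle\le0$. Therefore
$$\alpha\|u_\varepsilon-u\|^2\le\langle Bu,u-u_\varepsilon\rangle,$$
and $\{u_\varepsilon\}$ is bounded. For $y\in S$ we have $\langle Ay,u_\varepsilon-y\rangle\le\varepsilon\langle Bu_\varepsilon,y-u_\varepsilon\rangle\to0$. By (3), every weak cluster point lies in $S'$. Hence $\limsup\langle Bu,u-u_\varepsilon\rangle\le0$. □

We now specify the problems and the methods.

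A *problem of depth* $k\in\mathbb N\cup\{\infty\}$ consists of the following mappings on $H$:

- nonexpansive mappings $T_1,T_2,\dots$ such that $C=\bigcap_iF(T_i)$ is nonempty and bounded;
- monotone Lipschitzian mappings $A_j$ for $1\le j<k$;
- a strongly monotone Lipschitzian mapping $B$.

If $k$ is finite, we put $A_j=0$ for $j\ge k$. The sets $S_j$ in (2) are nonempty and weakly compact, so the *solution* $u^*$ exists and is unique.

A *rule* is given Lipschitz constants for the $A_j$ and $B$ and a strong monotonicity constant for $B$. It evaluates mappings of the problem at points of $H$, one evaluation at a time, and returns a point of $H$. Each choice, including the decision to stop, may be an arbitrary function of the information received so far. The rule must stop after finitely many evaluations on every problem of the class under consideration. Evaluations are exact, and no continuity or computability is required.

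A *method of height* $p\in\mathbb N$ is a family of rules indexed by $\mathbf n=(n_1,\dots,n_p)\in\mathbb N^p$. We denote their outputs by $x_{\mathbf n}$. A statement holds *eventually* if
$$\text{for all large }n_1,\ \text{for all large }n_2,\ \dots,\ \text{for all large }n_p,\ \text{it is true},$$
where each threshold may depend on the preceding indices. Finitely many statements that hold eventually also hold eventually together. The method *converges* to $x$ if, for each $\varepsilon>0$, eventually $\|x_{\mathbf n}-x\|\le\varepsilon$. This is the case, in particular, if
$$\lim_{n_1\to\infty}\cdots\lim_{n_p\to\infty}x_{\mathbf n}=x \tag{4}$$
with all limits existing in norm. Remark 1 below shows that insisting on (4) would not change our results. The method *solves* the problem if it converges to $u^*$.

Every iteration that makes finitely many evaluations per step is a method of height one. By adding unused indices, a method of height $p$ can be regarded as one of any greater height.

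A *randomized method* is a method depending on a point $\sigma$ of a probability space, with evaluation points and outputs measurable in $\sigma$. We require its convergence only on an event of probability greater than $2/3$, which may depend on the problem.

Finally, let $X=\{0,1\}^{\mathbb N}$ with the product topology. The class $\Sigma^0_1$ consists of the open subsets of $X$. The class $\Sigma^0_{q+1}$ consists of the countable unions of complements of $\Sigma^0_q$ sets. Each class is closed under countable unions and finite intersections. The following lemma is classical.

**Lemma 2.2.** *For each $q\ge2$ there are disjoint sets $E_0,E_1\in\Sigma^0_q$ with the following property. If $\Gamma_0,\Gamma_1\in\Sigma^0_q$ cover $X$, then $\Gamma_1\cap E_0\neq\emptyset$ or $\Gamma_0\cap E_1\ne\emptyset$.*

*Proof.* By the existence of universal sets [12, Theorem 22.3] and the homeomorphism $X\cong X\times X$, there are $\Sigma^0_q$ sets $V_0,V_1\subset X\times X$ such that every pair of $\Sigma^0_q$ subsets of $X$ is the pair of sections of $V_0,V_1$ at some $\omega$. Put $V_i'=\{\omega:(\omega,\omega)\in V_i\}$. The reduction theorem [12, Theorem 22.16] gives disjoint $\Sigma^0_q$ sets $E_0\subset V_1'$ and $E_1\subset V_0'$ with union $V_0'\cup V_1'$.

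Let $\Gamma_0,\Gamma_1$ be the sections at $\omega$. Then $\omega\in\Gamma_i$ if and only if $\omega\in V_i'$. If these sets cover $X$, it follows that $\omega$ lies in $E_0\cap\Gamma_1$ or in $E_1\cap\Gamma_0$. □

We call $(E_0,E_1)$ an *inseparable pair of class $q$*.

## 3. Main theorems

We prepare the main theorem with five lemmas. The first three give the upper bounds.

**Lemma 3.1.** *For finite $k$, there is a method of height $k$ that solves every problem of depth $k$ in the sense of (4).*

*Proof.* Given $n_1,\dots,n_{k-1}$, put
$$B_k=B,\qquad B_j=A_j+\frac1{n_{k-j}}B_{j+1}\quad(j=k-1,\dots,1).$$
Each $B_j$ is strongly monotone and Lipschitzian, with known constants. Let $x_{\mathbf n}$ be the $n_k$-th iterate in Theorem 2.1 for $B_1$, started at $0$. As $n_k\to\infty$, it converges to the point of $VI(S_0,B_1)$. By Lemma 2.1, the point of $VI(S_{j-1},B_j)$ converges to the point of $VI(S_j,B_{j+1})$ as $n_{k-j}\to\infty$. The last limit is $u^*$. □

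For a nonempty bounded set $K$ in a finite-dimensional space $H$ and $0\le m\le\dim H$, define the width
$$w_m(K)=\inf\{\operatorname{ex}(K,L):L\text{ is an affine subspace of dimension }m\}.$$
It increases with $K$, and $w_m(K)\le\operatorname{ex}(K,S)$ whenever $\dim S\le m$.

**Lemma 3.2.** *Let $\dim H<\infty$. Let $S$ be nonempty, compact and convex, let $A$ be continuous and monotone, and put $S'=VI(S,A)$.*

(i) *There is a function $\theta$ with $\theta(\delta)\to0$ as $\delta\downarrow0$ and with the following property. If $\operatorname{dist}(x,S)\le\delta$, $\operatorname{ex}(S,Y)\le\delta$ and $\langle Ay,x-y\rangle\le\delta$ for all $y\in Y$, then $\operatorname{dist}(x,S')\le\theta(\delta)$.*

(ii) *For $x\in S'$ and $y\in H$,*
$$\langle Ay,x-y\rangle\le\|Ax\|\operatorname{dist}(y,S).$$
*If $\dim S'=\dim S$, then $S$ may be replaced in this inequality by its affine hull $\operatorname{aff}S$.*

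(iii) *Let $m=\dim S$ and $R>0$. There is $c>0$ such that*
$$\operatorname{ex}(K,\operatorname{aff}S)\le c\,w_m(K)$$
*whenever $S\subset K\subset\{x:\|x\|\le R\}$. Moreover, $w_i(S)>0$ for $i<m$.*

*Proof.* (i) Suppose that $x_\nu$ and $Y_\nu$ satisfy the hypotheses with $\delta_\nu\to0$. The sequence $\{x_\nu\}$ is bounded, and each cluster point $x$ lies in $S$. Every $y\in S$ is a limit of points $y_\nu\in Y_\nu$, so $\langle Ay,x-y\rangle\le0$. By (3), $x\in S'$. Thus $\operatorname{dist}(x_\nu,S')\to0$, which proves (i).

(ii) For $z\in S$ we have
$$\langle Ay,x-y\rangle\le\langle Ax,x-y\rangle\le\langle Ax,z-y\rangle.$$
This gives the first assertion. If the dimensions agree, every relative interior point $x$ of $S'$ is a relative interior point of $S$. Then $Ax$ is orthogonal to $S-S$. By continuity this holds for all $x\in S'$, and we may take any $z\in\operatorname{aff}S$.

(iii) Fix affinely independent points $v_0,\dots,v_m\in S$. The function
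$$V(z_0,\dots,z_{m+1})=\|(z_1-z_0)\wedge\dots\wedge(z_{m+1}-z_0)\|$$
is Lipschitzian on bounded sets. Also, $V(v_0,\dots,v_m,x)=c_0\operatorname{dist}(x,\operatorname{aff}S)$ for a constant $c_0>0$.

In the definition of $w_m(K)$ it suffices to consider $L$ with $\operatorname{ex}(K,L)\le R$. For $x\in K$, projection onto such an $L$ moves each of $v_0,\dots,v_m,x$ by at most $\operatorname{ex}(K,L)$. The projected points have norm at most $2R$, and $V$ vanishes at them. The inequality follows. Applying it to an $i$-dimensional simplex in $S$, with $K=S$, gives $w_i(S)>0$. □

Part (iii) is what saves limits. A rule cannot tell how far an outer approximation $K$ is from $S$. It can, however, measure the width of $K$. By (ii), this is the only error that matters as long as the dimension does not drop.

**Lemma 3.3.** *Let $1\le q\le\dim H<\infty$. Suppose that the set $S_0$ in (2) is given as the nonempty bounded intersection of closed convex polyhedra $D_1\supset D_2\supset\cdots$. There is a method of height $q$, each rule of which uses one $D_N$ and finitely many values of the $A_j$ and $B$, that converges to $u^*$ in each of the following cases:*

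(a) *$\dim S_0\le q$;*

(b) *every $A_j$ vanishes on $S_0$.*

*Proof.* First, $\operatorname{ex}(D_N,S_0)\to0$. Otherwise, by convexity, there would be $\varepsilon>0$ such that every $D_N$ meets the compact set $\{x:\operatorname{dist}(x,S_0)=\varepsilon\}$. Then $S_0$ would meet that set too. Fix $R$ such that $D_N$ lies in the ball of radius $R$ about $0$ for all large $N$.

Dividing $A_j$ by a positive number does not change the sets $S_j$. Using $A_j0$ and the given Lipschitz constant, we may therefore assume that $\|A_jx\|\le1+\|x\|$ for all $j$ and $x$.

*The method.* Fix $\mathbf n\in\mathbb N^q$. For a nonempty polytope $K$, choose a finite set $Y_K\subset K$ with $\operatorname{ex}(K,Y_K)\le1/n_q$. For a continuous monotone mapping $A$ and $t\ge0$, put
$$\operatorname{Cut}(K,A,t)=\{x\in K:\langle Ay,x-y\rangle\le t\text{ for all }y\in Y_K\}.$$
This polytope is nonempty, because it contains $VI(K,A)$.

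If $D_{n_q}$ is unbounded, return $0$. Eventually this does not happen. Otherwise put $K_0=D_{n_q}$. Let $m_0$ be the least $m\in\{1,\dots,q\}$ such that $m=q$ or $w_m(K_0)\le1/n_1$.

Given $K_i$ and $m_i$ for $i<j$, put
$$s_{j-1}=\max_{0\le i<j}w_{m_i}(K_i),\qquad K_j^m=\operatorname{Cut}\Big(K_{j-1},A_j,\frac1{n_m}+\sqrt{s_{j-1}}\Big)\quad(1\le m\le m_{j-1}).$$
Let $m_j$ be the greatest $m\le m_{j-1}$ such that
$$m=1\quad\text{or}\quad w_{m-1}(K_j^m)>1/n_1, \tag{5}$$
and put $K_j=K_j^{m_j}$. The rule carries out this recursion up to $j=n_1$ and returns a point
$$x_{\mathbf n}\in\operatorname{Cut}(K_{n_1},B,0).$$

*Orders of smallness.* Let $\eta$ be a nonnegative function of $\mathbf n$ and let $1\le m\le q$. Write $\eta=o_m$ if, for every positive function $h$ of $(n_1,\dots,n_{m-1})$, eventually $\eta\le h$. For $m=1$ the function $h$ is a constant, so our aim is to show that $\|x_{\mathbf n}-u^*\|=o_1$.

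The following facts are immediate from the definition.

- We have $1/n_m=o_m$.
- If $\eta=o_m$, then $\eta=o_{m'}$ for $m'\le m$.
- Finite sums of $o_m$ quantities are $o_m$.
- If $\eta=o_m$ and $\theta(\delta)\to0=\theta(0)$ as $\delta\downarrow0$, then $\theta(\eta)=o_m$.

*The induction.* Assume (a), and put $\mu_j=\dim S_j$. We claim that if $\mu_j\ge1$, then
$$\text{eventually }m_j=\mu_j\text{ and }S_j\subset K_j;\qquad\operatorname{ex}(K_j,S_j)=o_{\mu_j}. \tag{6}$$
We also claim that $\operatorname{ex}(K_j,S_j)=o_1$ if $j$ is the first index with $\mu_j=0$.

For $j=0$ we have $S_0\subset K_0$ and $\operatorname{ex}(K_0,S_0)=o_q$. If $m<\mu_0$, then eventually $w_m(K_0)\ge w_m(S_0)>1/n_1$. If $1\le\mu_0<q$, then $q\ge2$, so eventually $w_{\mu_0}(K_0)\le\operatorname{ex}(K_0,S_0)\le1/n_1$. This proves the claims for $j=0$.

Before the induction step we note a consequence of (6). Suppose that it holds for the indices $0,\dots,i$. Since $\mu_0\ge\dots\ge\mu_i$, we have $s_i=o_{\mu_i}$. By Lemma 3.2(iii), eventually $\operatorname{ex}(K_i,\operatorname{aff}S_i)\le cs_i$, with $c$ independent of $\mathbf n$. Hence eventually
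$$(1+R)\operatorname{ex}(K_i,\operatorname{aff}S_i)\le\sqrt{s_i}. \tag{7}$$

Now suppose that (6) holds up to $j-1$. Write $\mu=\mu_{j-1}\ge1$ and $\nu=\mu_j$. For $1\le m\le\mu$, the three quantities
$$\operatorname{ex}(K_{j-1},S_{j-1}),\qquad \operatorname{ex}(S_{j-1},Y_{K_{j-1}}),\qquad 1/n_m+\sqrt{s_{j-1}}$$
are $o_m$. Lemma 3.2(i) therefore gives
$$\operatorname{ex}(K_j^m,S_j)=o_m. \tag{8}$$
If $\max\{\nu,1\}<m\le\mu$, then eventually
$$w_{m-1}(K_j^m)\le\operatorname{ex}(K_j^m,S_j)\le1/n_1,$$
so $m$ fails the test (5). If $\nu=0$, it follows that eventually $m_j=1$, and (8) proves the claim.

Let $\nu\ge1$. We show that eventually $S_j\subset K_j^\nu$. If $\nu<\mu$, then by (6) eventually
$$(1+R)\operatorname{ex}(K_{j-1},S_{j-1})\le1/n_\nu,$$
and the inclusion follows from the first part of Lemma 3.2(ii). If $\nu=\mu$, it follows from the second part and from (7) with $i=j-1$. Thus eventually $w_{\nu-1}(K_j^\nu)\ge w_{\nu-1}(S_j)>1/n_1$, and $m_j=\nu$. Together with (8), this proves (6).

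*Convergence.* If some $S_j$ is a point, take the first such $j$. Then $S_j=\{u^*\}$. Since $x_{\mathbf n}\in K_j$ for $n_1\ge j$, we obtain $\|x_{\mathbf n}-u^*\|=o_1$.

Otherwise there is $i$ such that $\mu_j=\mu_i\ge1$, and hence $\operatorname{aff}S_j=\operatorname{aff}S_i$, for all $j\ge i$. Consider $\mathbf n$ for which $S_i\subset K_i$ and (7) hold. For every $j>i$ we have $K_{j-1}\subset K_i$ and $s_{j-1}\ge s_i$. By Lemma 3.2(ii), step $j$ removes no point of $S_\infty$, whichever $m_j$ is chosen. Moreover, for each fixed $j$ and $n_1\ge j$,
$$\operatorname{ex}(K_{n_1},S_\infty)\le\operatorname{ex}(K_j,S_j)+\operatorname{ex}(S_j,S_\infty).$$
The first term on the right is $o_1$, and the second tends to $0$ as $j\to\infty$ by compactness. Therefore
$$\text{eventually }S_\infty\subset K_{n_1};\qquad \operatorname{ex}(K_{n_1},S_\infty)=o_1. \tag{9}$$
Lemma 3.2(i), applied to $S_\infty$ and $B$, now gives $\|x_{\mathbf n}-u^*\|=o_1$.

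In case (b) we have $S_\infty=S_0$. By monotonicity, no cut with an $A_j$ removes a point of $S_0$. So (9) holds again, and the same conclusion follows. □

We turn to the lower bounds. The next lemma limits what $p$ limits can decide.

**Lemma 3.4.** *Let $(E_0,E_1)$ be an inseparable pair of class $p+1$, and let $(\Omega,\mathbb P)$ be a probability space. For $\mathbf n\in\mathbb N^p$, let $\xi_{\mathbf n}(\omega,\sigma)$ be a real function that is locally constant in $\omega\in X$ and measurable in $\sigma\in\Omega$. Then the following is impossible: for every $\omega$, on an event of probability greater than $2/3$, the family $\xi_{\mathbf n}(\omega,\sigma)$ converges, and its limit is $i$ if $\omega\in E_i$ $(i=0,1)$.*

*Proof.* Let $\mathcal A$ be the algebra of subsets of $X\times\Omega$ whose sections in $X$ are clopen and whose sections in $\Omega$ are measurable. Let $\mathcal S_1$ consist of the countable unions of members of $\mathcal A$. Let $\mathcal S_{q+1}$ consist of the countable unions of complements of members of $\mathcal S_q$. Each $\mathcal S_q$ is closed under countable unions and finite intersections, so the defining unions can be taken increasing.

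Write $V_\omega$ for the section of $V$ at $\omega$. We claim that
$$\{\omega:\mathbb P(V_\omega)>t\}\in\Sigma^0_q\qquad(V\in\mathcal S_q,\ t\in\mathbb R). \tag{10}$$
For $V\in\mathcal A$, the function $\omega\mapsto\mathbb P(V_\omega)$ is continuous by dominated convergence. This gives (10) for $q=1$. If $V$ is the increasing union of the complements of sets $V^l\in\mathcal S_q$, then
$$\{\omega:\mathbb P(V_\omega)>t\}=\bigcup_l\ \bigcup_{t'\in\mathbb Q,\ t'>t}\{\omega:\mathbb P(V^l_\omega)\le1-t'\}.$$
This proves (10) by induction.

For a family $U=(U_{\mathbf n})_{\mathbf n\in\mathbb N^p}$ in $\mathcal A$, define $\Lambda_0(U)=U$ for a single set, and
$$\Lambda_p(U)=\bigcup_N\bigcap_{n_1\ge N}\big(\Lambda_{p-1}(U^c_{n_1,\cdot})\big)^c,$$
where $c$ denotes the complement. Induction on $p$ gives three properties:

- $\Lambda_p(U)\in\mathcal S_{p+1}$;
- a point that is eventually in $U_{\mathbf n}$ belongs to $\Lambda_p(U)$;
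- a point that is eventually outside $U_{\mathbf n}$ does not belong to $\Lambda_p(U)$.

Put
$$Z^0=\Lambda_p(\{\xi_{\mathbf n}<2/3\}),\qquad Z^1=\Lambda_p(\{\xi_{\mathbf n}>1/3\}),\qquad\Gamma_i=\{\omega:\mathbb P(Z^i_\omega)>1/3\}.$$
By (10), $\Gamma_0,\Gamma_1\in\Sigma^0_{p+1}$.

Suppose that the situation described in the lemma occurs. Every pair $(\omega,\sigma)$ at which $\xi_{\mathbf n}$ converges lies in $Z^0\cup Z^1$. Hence $\Gamma_0\cup\Gamma_1=X$. If the limit is $0$, the pair is not in $Z^1$, so $\Gamma_1\cap E_0=\emptyset$. Similarly $\Gamma_0\cap E_1=\emptyset$. This contradicts Lemma 2.2. □

Let $Q$ be a bounded closed convex subset of a Hilbert space. We call a family $(K^\omega)_{\omega\in X}$ of nonempty sets *$q$-coded in $Q$* if there are countably many continuous affine functions $\ell_i$ and sets $U_i\in\Sigma^0_q$ such that
$$K^\omega=\{x\in Q:\ell_i(x)\le0\text{ for every }i\text{ with }\omega\in U_i\}.$$

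**Lemma 3.5.** *Let $q\in\mathbb N$.*

(i) *Let $\ell_i$ be continuous affine functions with $\ell_i\le1$ on $Q$, let $G_i\in\Sigma^0_q$, and put*
$$\varphi_\omega(x)=\sum_{i=1}^\infty2^{-i}\max\{\ell_i(x),\mathbf 1_{G_i}(\omega)\}. \tag{11}$$
*Then the sets $\{(t,x)\in[0,1]\times Q:t\ge\varphi_\omega(x)\}$ form a $q$-coded family in $[0,1]\times Q$.*

(ii) *Let $(K^\omega)$ be $(q+1)$-coded in $Q$. There is a $q$-coded family $(\widehat K^\omega)$ in $[0,1]\times Q$ such that the set of minimizers of $t$ over $\widehat K^\omega$ is $\{t_\omega\}\times K^\omega$ for some $t_\omega$.*

(iii) *If $(K^\omega)$ is $1$-coded in $Q$, then $K^\omega=\bigcap_{i=1}^\infty C_i^\omega$, where each $C_i^\omega$ is either $Q$ or one of the sets $\{\ell_j\le0\}$, and each map $\omega\mapsto C_i^\omega$ is locally constant.*

*Proof.* (i) We have $0\le\varphi_\omega\le1$ on $Q$, so the sets are nonempty. The inequality $t\ge\varphi_\omega(x)$ holds if and only if
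$$\sum_{i\in J}2^{-i}\ell_i(x)+\sum_{i\in J'}2^{-i}-t\le0$$
for all disjoint finite sets $J,J'\subset\mathbb N$ with $\omega\in\bigcap_{i\in J'}G_i$. There are countably many pairs $(J,J')$, and each of these intersections belongs to $\Sigma^0_q$.

(ii) Each $U_i$ is a countable union of complements of $\Sigma^0_q$ sets. After repeating and renumbering the $\ell_i$, we may assume that $U_i=X\setminus G_i$ with $G_i\in\Sigma^0_q$. After scaling, we may assume that $\ell_i\le1$ on $Q$. Take the family in (i). The $i$-th maximum in (11) is the constant $1$ if $\omega\notin U_i$, and it is $\max\{\ell_i(x),0\}$ if $\omega\in U_i$. Since $K^\omega$ is nonempty, it is exactly the set of minimizers of $\varphi_\omega$ on $Q$.

(iii) Open subsets of $X$ are countable unions of clopen sets, so we may assume that every $U_i$ is clopen. Put $C_1^\omega=Q$. Put $C_{i+1}^\omega=\{\ell_i\le0\}$ if $\omega\in U_i$, and $C_{i+1}^\omega=Q$ otherwise. □

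These lemmas combine to give the main result.

**Theorem 3.1.** *Let $1\le k\le\infty$ and $1\le d=\dim H\le\infty$. The least height of a method that solves all problems of depth $k$ in $H$, as defined in Section 2, is*
$$\min\{k,d\}.$$
*If $k=d=\infty$, no finite height suffices. Moreover, no method of smaller height, even a randomized one, converges on every such problem to some point of $S_\infty$.*

*Proof.* If $k<\infty$, height $k$ suffices by Lemma 3.1. If $d<\infty$, fix a dense sequence $\{y_l\}$ in $H$ and put
$$D_N=\{x:\langle y_l-T_iy_l,x-y_l\rangle\le0\text{ for all }i,l\le N\}. \tag{12}$$
The mapping $I-T_i$ is continuous and monotone, and $VI(H,I-T_i)=F(T_i)$. Hence $\bigcap_ND_N=C$ by (3). Lemma 3.3 with $q=d$ shows that height $d$ suffices.

For the lower bound, let $p\in\mathbb N$ satisfy $p+1\le\min\{k,d\}$. Take an inseparable pair $(E_0,E_1)$ of class $p+1$. Define
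$$K^\omega=\{0\}\ \ (\omega\in E_0),\qquad K^\omega=\{1\}\ \ (\omega\in E_1),\qquad K^\omega=[0,1]\ \text{ otherwise}.$$
This family is $(p+1)$-coded in $[0,1]$. Apply Lemma 3.5(ii) $p$ times, and then apply Lemma 3.5(iii). We obtain nonempty sets
$$C^\omega=\bigcap_iC_i^\omega\subset[0,1]^{p+1}. \tag{13}$$
Each $C_i^\omega$ is the cube or a half-space of $\mathbb R^{p+1}$, and it is locally constant in $\omega$. Successive minimization of the coordinates $t_1,\dots,t_p$ over $C^\omega$ leaves a set of the form $\{a_\omega\}\times K^\omega$ with $a_\omega\in\mathbb R^p$.

Identify $\mathbb R^{p+1}$ with the span of orthonormal vectors $e_1,\dots,e_{p+1}\in H$. Consider the problem
$$T_i=P_{C_i^\omega},\qquad A_j\equiv e_j\ \ (j\le p),\qquad A_j=0\ \ (j>p),\qquad B=I. \tag{14}$$
For this problem, $S_\infty=\{a_\omega\}\times K^\omega$. We give every rule the constants $1$, which are valid for all $\omega$.

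Take a randomized method of height $p$, and fix $\sigma$ and $\mathbf n$. On the problem indexed by $\omega$, the rule consults only finitely many $T_i$. These mappings are the same for all $\omega'$ near $\omega$, so the whole computation is the same. Thus $\xi_{\mathbf n}=\langle x_{\mathbf n},e_{p+1}\rangle$ is locally constant in $\omega$. If $x_{\mathbf n}$ converges to a point of $S_\infty$, then $\xi_{\mathbf n}$ converges to a point of $K^\omega$. By Lemma 3.4, this cannot happen with probability greater than $2/3$ for every $\omega$. □

*Remark 1.* The least height is unchanged if all the limits in (4) are required to exist. The lower bound then holds a fortiori, and Lemma 3.1 already gives (4). It remains to convert a method of height $p$ in $\mathbb R^d$.

Round each $x_{\mathbf n}$ to a point of $\mathbb Q^d$ within distance $1/n_1$. Give $\mathbb Q^d$ the discrete topology, and let $\mathcal Z$ be the set of convergent families in $(\mathbb Q^d)^{\mathbb N^p}$. This space is separable, metrizable and zero-dimensional. The inverse image of an open set $O$ under the limit map $\mathcal Z\to\mathbb R^d$ is the union of the sets $\Lambda_p(\{x_{\mathbf n}\in O'\})$, taken over the rational open balls $O'$ whose closure lies in $O$. Hence it is a $\Sigma^0_{p+1}$ subset of $\mathcal Z$.

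By the Lebesgue–Hausdorff–Banach theorem [12, Theorems 24.3 and 24.10], a map on $\mathcal Z$ with this property is a $p$-fold iterated pointwise limit of continuous maps. Since $\mathcal Z$ is zero-dimensional, these maps can be taken locally constant. Each of them is then evaluated by reading finitely many $x_{\mathbf n}$, and so it defines a rule. The same argument applies to the next theorem.

For a finite family, membership in $C$ can be tested exactly. This is worth exactly one dimension.

**Theorem 3.2.** *Let $r\in\mathbb N$, $1\le k\le\infty$ and $2\le d=\dim H\le\infty$. Consider the problems of depth $k$ in which the nonempty bounded set $C$ is defined by $r$ nonexpansive mappings $T_1,\dots,T_r$. The least height of a method that solves all of them is*
$$\min\{k,d-1\}.$$
*The last two assertions of Theorem 3.1 also hold for this class.*

*Proof.* Height $k$ suffices for finite $k$ by Lemma 3.1. Let $d<\infty$. Let $j^*$ be the first index with $\dim S_{j^*}<d$, and put $j^*=\infty$ if there is none. Put
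$$Z_0=C,\qquad Z_j=\{x\in C:A_1x=\dots=A_jx=0\}.$$
Then $Z_j\subset S_j$ for all $j$. If $1\le j<j^*$, the mapping $A_j$ vanishes on the interior of $S_j$, and hence on $S_j$. Thus $Z_j=S_j$ for $j<j^*$. Membership in $Z_j$ can be tested by $r+j$ evaluations.

Call $j$ *confirmed at time $N$* if $Z_j\cap\{y_1,\dots,y_N\}$ has affine hull $H$. An index $j<j^*$ is confirmed at all large times, and an index $j\ge j^*$ is never confirmed. Form $D_N'$ by adding to (12) the inequalities
$$\langle A_jy_l,x-y_l\rangle\le0\qquad(1\le j,l\le N)$$
for those $(j,l)$ such that, at time $N$, either $j$ is confirmed, or $j-1$ is confirmed and $y_l\in Z_{j-1}$.

The polyhedra $D_N'$ decrease. By (3), the inequalities added for an index $j<j^*$, taken over all $N$, say precisely that $A_jx=0$. If $1\le j^*<\infty$, the inequalities added for $j^*$ come from a dense subset of $S_{j^*-1}$, so they cut out $S_{j^*}$ from $S_{j^*-1}$. No inequalities are added for $j>j^*$. Hence $\bigcap_ND_N'=S_{j^*}$.

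For $j\le j^*$ we have $VI(S_{j^*},A_j)=S_{j^*}$. Starting (2) from $S_{j^*}$ therefore leads to the same $u^*$. Apply Lemma 3.3 with $q=d-1$. Case (a) holds if $j^*<\infty$, and case (b) holds otherwise. So height $d-1$ suffices.

For the lower bound, let $p\in\mathbb N$ satisfy $p+1\le\min\{k,d-1\}$. We use the sets (13) and one more coordinate, in which the position of $C$ will be hidden. For $\tau\in X$, let $c(\tau)=\sum_i2^{-i}\tau_i$. Let $J_i^\tau$ be the closed dyadic interval of length $2^{-i}$ specified by $\tau_1,\dots,\tau_i$. On $\mathbb R^{p+2}\subset H$, put
$$g(v)=g_{\omega,\tau}(v)=\sup_i2^{-i}\operatorname{dist}(v,C_i^\omega\times J_i^\tau). \tag{15}$$
This function is convex and Lipschitzian, and its zero set is $C^\omega\times\{c(\tau)\}$. Its $i$-th term is at most $2^{-i}(\|v\|+\sqrt{p+2})$ and is locally constant in $(\omega,\tau)$. Near a point where $g>0$, only finitely many terms matter. Consequently:

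(∗) If $g_{\omega,\tau}(v')>0$, then $g_{\omega',\tau'}=g_{\omega,\tau}$ on a neighborhood of $v'$ for all $(\omega',\tau')$ near $(\omega,\tau)$.

For $x\in H$, let $Tx$ be the minimizer of $g(v)^2+\frac12\|v-x\|^2$ over $v\in\mathbb R^{p+2}$. This proximal mapping is nonexpansive, and $F(T)=C^\omega\times\{c(\tau)\}$. Take $T_1=\dots=T_r=T$, with $A_j$ and $B$ as in (14).

Call an evaluation at $x$ a *hit* if $\langle x,e_{p+2}\rangle=c(\tau)$. The function $g^2$ has zero gradient on its zero set. So if $g(Tx)=0$, then $Tx$ is the orthogonal projection of $x$ onto $\mathbb R^{p+2}$, and the evaluation is a hit. In every other case (∗) applies at $Tx$. A local minimizer of a convex function is a global one. Hence the answer to an evaluation that is not a hit is unchanged for all $(\omega',\tau')$ near $(\omega,\tau)$.

Now take a randomized method of height $p$. Consider the $e_{p+2}$-coordinate of the $l$-th evaluation point of rule $\mathbf n$ on the problem $(\omega',\tau')$, and set it equal to $-1$ if there is no such evaluation. Let $l$ and $\mathbf n$ vary, and let $\omega',\tau'$ run through the sequences with finitely many ones. This gives countably many random variables. Choose $\tau$ such that $c(\tau)$ is not an atom of any of them. After discarding a null set of $\sigma$, none of them takes the value $c(\tau)$.

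For the remaining $\sigma$, no rule makes a hit on any problem $(\omega,\tau)$. Indeed, the computation before a first hit would be the same for all nearby $(\omega',\tau')$, including a pair with finitely many ones. The next evaluation point would then be the same too, contrary to the choice of $\tau$. Therefore every $x_{\mathbf n}$ is locally constant in $\omega$. Lemma 3.4 applies to $\langle x_{\mathbf n},e_{p+1}\rangle$ as before. □

The lower bound persists for an intersection of just two convex sets.

**Theorem 3.3.** *Let $k\in\mathbb N$ and $\dim H\ge k+2$. Consider the problems of depth $k$ in which the nonempty bounded set $C$ is defined by two metric projections. The least height of a method, deterministic or randomized, that solves all of them is $k$.*

*Proof.* By Lemma 3.1, it suffices to exclude height $p=k-1\ge1$. With $g$ as in (15), put
$$C_1=\mathbb R^{p+2}\times\{0\},\qquad C_2=\{(v,t)\in\mathbb R^{p+3}:t\ge g(v)^2\}.$$
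Then $C_1\cap C_2=C^\omega\times\{c(\tau)\}\times\{0\}$. The projection onto $C_1$ does not depend on $(\omega,\tau)$. The projection of a point of $H$ onto $C_2$ depends only on its component $(v,t)$ in $\mathbb R^{p+3}$.

Let $(v',t')=P_{C_2}(v,t)$, and suppose that $g(v')=0$. For $v_\delta=v'+\delta(v-v')$, the point $(v_\delta,\max\{t',g(v_\delta)^2\})$ lies in $C_2$. Since $t'\ge0$ and $g(v_\delta)^2=O(\delta^2)$, passing to this point changes the squared distance from $(v,t)$ by $-2\delta\|v-v'\|^2+O(\delta^2)$. Hence $v=v'$, and the evaluation is a hit.

Thus, for an evaluation that is not a hit, (∗) applies at $v'$, and the answer is locally constant in $(\omega,\tau)$. The last two paragraphs of the preceding proof now apply without change. □

## 4. Application

We return to the convexly constrained pseudoinverse, and we allow several least squares criteria in order of priority. Fix bounded linear operators $M_j$ from $H$ into real Hilbert spaces $H_j$, for $j=1,\dots,m$. Fix also a differentiable convex function $f$ on $H$ whose gradient is strongly monotone and Lipschitzian.

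The data are vectors $b_j\in H_j$ and closed convex sets $C_1,C_2,\dots$ with nonempty bounded intersection $C$. A rule knows the $M_j$, the $b_j$ and $f$, and it may evaluate the projections $P_{C_i}$. We seek $u^*$, where
$$S_0=C,\qquad S_j=\operatorname*{argmin}_{x\in S_{j-1}}\|M_jx-b_j\|\quad(1\le j\le m),\qquad \{u^*\}=\operatorname*{argmin}_{x\in S_m}f(x). \tag{16}$$
This is (2) with $A_jx=M_j^*(M_jx-b_j)$ and $B=\nabla f$. For $m=1$, $M_1=M$ and $b_1=b$, the point $u^*$ is the constrained generalized pseudoinverse $M^\dagger_{C,f}(b)$ of [9, 19].

Put $N_0=H$ and $N_j=N_{j-1}\cap\ker M_j$. By strict convexity of the squared norm, $M_j$ is constant on $S_j$. So $S_j$ lies in a translate of $N_j$. If $N_j=N_{j-1}$, then $S_j=S_{j-1}$ for all data, and the $j$-th criterion can be deleted. An operator $M$ is *bounded below* on a subspace $N$ if there is $\kappa$ such that $\|x\|\le\kappa\|Mx\|$ for all $x\in N$.

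**Theorem 4.1.** *Let $m\ge1$, and suppose that $N_j\ne N_{j-1}$ for $j=1,\dots,m$. The least height of a method that solves (16) for all data as above is*
$$\begin{cases}m,&\text{if }M_m\text{ is bounded below on }N_{m-1},\\ m+1,&\text{otherwise.}\end{cases}$$
*No method of smaller height, even a randomized one, converges for all data to some point of $S_m$.*

*Proof.* Height $m+1$ suffices by Lemma 3.1. Suppose that $M_m$ is bounded below on $N_{m-1}$, and put $P=P_{N_{m-1}}$. Then
$$\|x\|\le\kappa\|M_mx\|+(1+\kappa\|M_m\|)\|x-Px\|\qquad(x\in H).$$
Hence the function $\|M_mx-b_m\|^2+\|x-Px\|^2$ has a strongly monotone Lipschitzian gradient. Its second term is constant on $S_{m-1}$, so its set of minimizers there is $S_m=\{u^*\}$. The problem thus reduces to one of depth $m$, and height $m$ suffices.

For the lower bounds, choose unit vectors $e_j\in N_{j-1}\cap N_j^\perp$. They are orthonormal, $M_je_j\ne0$, and $M_je_i=0$ for $i>j$. Put $b_j=-RM_je_j$ and
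$$\psi_j(t_1,\dots,t_j)=\Big\|M_j\sum_{i\le j}t_ie_i-b_j\Big\|^2.$$
Choose $R$ so large that $\partial\psi_j/\partial t_j\ge1$ on $[0,1]^j$ for every $j$. If
$$C\subset\Big\{\sum_{i\le j}t_ie_i+v:t\in[0,1]^j,\ v\in N_j\Big\},$$
then the first $j$ steps of (16) minimize $t_1,\dots,t_j$ successively.

If $m\ge2$, place the sets (13) with $p=m-1$ in the span of $e_1,\dots,e_m$. The proof of Theorem 3.1 then excludes height $m-1$. If $N_m\ne\{0\}$, add a unit vector $e_{m+1}\in N_m$ and use (13) with $p=m$. This excludes height $m$.

It remains to exclude height $m$ when $M_m$ is injective but not bounded below on $N_{m-1}$. In this case $M_m$ is not bounded below on any closed subspace of finite codimension in $N_{m-1}$. Otherwise $M_m(N_{m-1})$ would be closed, and the open mapping theorem would give a contradiction. We can therefore choose, inductively, orthonormal vectors $u_1,u_2,\dots\in N_{m-1}$ such that:

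- each $u_i$ is orthogonal to $e_m$;
- the vectors $M_mu_i$ are orthogonal to each other and to $M_me_1,\dots,M_me_m$;
- the numbers $\gamma_i=\|M_mu_i\|^2$ satisfy $0<\gamma_i\le2^{-i-2}$.

Identify $s\in\ell^2$ with $\sum_is_iu_i$, and put $Q=\{s:s_i\ge0\text{ for all }i,\ \|s\|\le1\}$. Take an inseparable pair $(E_0,E_1)$ of class $m+1$, and write $E_1=\bigcup_i(X\setminus G_i)$ with $G_i\in\Sigma^0_m$. Define $\varphi_\omega$ by (11) with $\ell_i(s)=1-s_i$. By Lemma 3.5(i), the family
$$K^\omega=\{(t_m,s)\in[0,1]\times Q:t_m\ge\varphi_\omega(s)\}$$
is $m$-coded. Apply Lemma 3.5(ii) $m-1$ times, with new coordinates $t_{m-1},\dots,t_1$, and then apply Lemma 3.5(iii). We obtain constraint sets that are locally constant in $\omega$ and for which $S_{m-1}=\{a_\omega\}\times K^\omega$. The last criterion minimizes
$$\psi_m(a_\omega,t_m)+\sum_i\gamma_is_i^2$$
over $K^\omega$. At its minimizer, $t_m=\varphi_\omega(s)$.

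If $\omega\in E_0$, then $\omega$ belongs to every $G_i$. So $\varphi_\omega\equiv1$, and the minimizer has $s=0$.

If $\omega\in E_1$, choose $i$ with $\omega\notin G_i$. Suppose that $\|s\|<1$ at the minimizer. Increase $s_i$ by a small $\delta>0$ and decrease $t_m$ by $2^{-i}\delta$. The point stays in $K^\omega$. The first term of the criterion decreases by at least $2^{-i}\delta$, while the sum increases by at most $2\gamma_i\delta\le2^{-i-1}\delta$. This is a contradiction, so $\|s\|=1$.

Given a method of height $m$, let $\xi_{\mathbf n}$ be the norm of the projection of $x_{\mathbf n}$ onto the closed span of the $u_i$. It is locally constant in $\omega$. If the method converges to the point of $S_m$, then $\xi_{\mathbf n}$ converges, with limit $0$ on $E_0$ and limit $1$ on $E_1$. Lemma 3.4 completes the proof. □

The case $m=1$ decides when the compatibility assumption in the application of [9] can be dropped for bounded constraint sets.

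**Theorem 4.2.** *Let $M$ be a bounded linear operator from $H$ into a real Hilbert space, and let $f$ be as above. The following are equivalent.*

(i) *There is an iteration, making finitely many evaluations of the projections $P_{C_i}$ at each step, that converges strongly to $M^\dagger_{C,f}(b)$ for every $b$ and every sequence of closed convex sets $C_i$ with nonempty bounded intersection $C$.*

(ii) *There is such an iteration that, for all these data, converges strongly to some minimizer of $\|Mx-b\|$ over $C$.*

(iii) *$M=0$, or $M$ is bounded below on $H$.*

*When these conditions fail, two limits are necessary and sufficient.*

*Proof.* If $M=0$, Theorem 2.1 applies with $B=\nabla f$. Otherwise, apply Theorem 4.1 with $m=1$. □

*Remark 2.* The obstruction also occurs when the constraint sets are known in full, up to a small error. Let $H=\mathbb R^3$, let $Mx$ be the first coordinate of $x$, and let $b=-1$. With the sets (13) for $p=1$, put
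$$L=\mathbb R^2\times\{0\},\qquad D^\omega=\Big\{(x,t):x\in[0,1]^2,\ \sup_i2^{-i}\operatorname{dist}(x,C_i^\omega)\le t\le1\Big\}.$$
Then $L\cap D^\omega=C^\omega\times\{0\}$. The map $\omega\mapsto D^\omega$ is uniformly continuous for the Hausdorff distance. Let $\omega^{(n)}$ be obtained from $\omega$ by replacing all terms after the $n$-th by zeros. There are positive numbers $\delta_n\to0$ such that $D^{\omega^{(n)}}$ is within $\delta_n$ of $D^\omega$ for every $\omega$.

A regularization scheme $\mathcal R$ would have to satisfy $\mathcal R(\delta_n,D^{\omega^{(n)}})\to M^\dagger_{L\cap D^\omega,f}(b)$ for every $\omega$. The left-hand side is locally constant in $\omega$, so Lemma 3.4, applied to the second coordinate, excludes this. Thus the pseudoinverse constrained to the intersection of a plane and a compact convex set in $\mathbb R^3$ is not regularizable with respect to Hausdorff errors in that set. The link between regularizability and the first Baire class is due to Vinokurov [17].
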